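# An Exponential Speed Barrier for Continuous Safety-Critical Control of Large Teams among Three or More Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Liu and Jiang proved that the half-spring controller keeps the closed collision-free set of $N$ disturbed planar integrators invariant when the obstacle spacing exceeds roughly $2Nd_a$, where $d_a$ is the required distance between agents. This paper asks how far that condition can be relaxed if every locally Lipschitz feedback is allowed. We take any arrangement of at least three obstacles, no three collinear, and magnify it by a large factor. The required distance to an obstacle is assumed to exceed $d_a$. We prove that, once $Nd_a$ is a fixed multiple greater than one of the length of the shortest path through three obstacles, every such controller must command a speed $\exp(\Omega(N))$ times the disturbance bound. Outside a set of magnifications of finite measure, speed $\exp(O(N))$ suffices. Outside the same set, polynomial speed suffices when $Nd_a$ is a fixed multiple less than one of the length of the shortest Steiner tree on three obstacles. The two lengths differ by a factor of at most $2/\sqrt3$. They coincide on a nonempty open set of arrangements, where the transition is therefore sharp.

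## I. Introduction

Collision avoidance is usually certified by showing that a set of collision-free states is forward invariant. Control barrier functions do so by imposing an inequality on the input for each constraint [1], [2]. In a large team many constraints can be active together, and it is not clear how large an input is needed to satisfy all of them.

Wang, Liu and Jiang [3, Theorem 3] used a small-gain theorem for input-to-state safety to certify the half-spring controller of [4]. They keep $N$ agents at distance at least $d_a$ from one another and $d_o$ from the obstacles $o_j$, from every collision-free initial state and under all bounded disturbances. Their geometric hypothesis is

$$\min_{i\ne j}|o_i-o_j|>2d_o+2(N+1)d_a. \tag{1}$$

The environment must thus become sparser as the team grows. One may suspect that this is a cost of the particular controller or of the small-gain analysis.

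One obstruction is known from the theory of hard disks. A configuration whose contact forces balance exactly admits no velocity that opens all its contacts [5], [6], the simplest example being a straight chain wedged between two walls. Exact balance, however, requires a coincidence of lengths, which a small change of the layout destroys. Approximate balance was studied by Maury and Venel [7, Proposition 2.18], who bounded contact forces from above by their resultant in the absence of obstacles. Exponentially small gaps have been found for disks in a narrow channel [8], and exponential amplification in disordered elastic networks [9]. These works give no lower bound for a prescribed obstacle layout.

Our main contribution is such a bound. For $d_o>d_a$ and every sufficiently magnified arrangement of at least three obstacles, no three collinear, we construct a collision-free configuration that is exponentially close to balance. It uses only slightly more agents than are needed to line the shortest path through three obstacles. Consequently, every locally Lipschitz controller with the guarantee of [3] needs exponential speed, even if it is centralized and designed for the layout. Two upper bounds, valid for typical magnifications, show that the exponential order is optimal and locate its onset within a factor $2/\sqrt3$.

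The proof uses the classical correspondence between structures in compression and networks of cables, whose constraints are convex; see [10]. The new ingredient is a cascade of cables with adaptively chosen integer lengths. Each stage at least doubles the force, uses a bounded number of agents, and is supported by other agents.

Section II relates safe control to contact forces, and Section III gives a motivating example. Section IV states the results. Section V proves the lower bound, Section VI returns to condition (1), and Section VII concludes. The remaining proofs are in the appendices.

## II. Preliminaries

### A. Notations

The Euclidean norm is $|\cdot|$, and $\mathbf e_1,\mathbf e_2$ are the horizontal and vertical unit vectors. For $v=(v_1,\dots,v_N)\in(\mathbb R^2)^N$, let $\|v\|_1=\sum_i|v_i|$ and $\|v\|_\infty=\max_i|v_i|$. Positive constants $c,C$ may change from line to line.

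### B. Safe Controllers

Consider the agents

$$\dot p_i=u_i+w_i,\qquad p_i\in\mathbb R^2,\qquad |w_i(t)|\le\bar w,\qquad i=1,\dots,N, \tag{2}$$

with measurable disturbances and $\bar w>0$. We choose units so that $d_a=\bar w=1$, and write $r=d_o$. The safe set is

$$\mathcal D_s=\{p:\ |p_i-p_j|\ge1\text{ for }i\ne j,\quad |p_i-o_j|\ge r\text{ for all }i,j\}.$$

**Definition 1.** A feedback $u=\kappa(p)$, locally Lipschitz on a neighborhood of $\mathcal D_s$, is *safe* if every solution of (2) starting in $\mathcal D_s$ stays there. Its *speed* is $\sup_{p\in\mathcal D_s}\|\kappa(p)\|_\infty$. We denote by $U$ the infimum of the speeds of safe controllers, with $U=\infty$ if none exists.

The bounded command velocities of [3] can be absorbed into $w$.

### C. Stresses

Let $g_e(p)$ be the distance appearing in constraint $e$ of $\mathcal D_s$. A *contact* of $p$ is a constraint that holds with equality. A *stress* assigns a weight $f_e\ge0$ to each contact, and its *resultant* is $\rho(f)=\sum_ef_e\nabla g_e(p)$. Define

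$$\Lambda(p)=\sup\Big\{\sum_ef_e:\ \|\rho(f)\|_1\le1\Big\},\qquad \Lambda=\sup_{p\in\mathcal D_s}\Lambda(p).$$

**Lemma 1.** *For every $p\in\mathcal D_s$,*

$$\Lambda(p)=\min\{\|v\|_\infty:\ \nabla g_e(p)\cdot v\ge1\text{ for all contacts }e\}, \tag{3}$$

*with $\min\emptyset=\infty$. Moreover, $\Lambda\le U\le3\Lambda$.*

This is a quantitative form of the argument in [5, Section 3]. The proof is in Appendix I.

## III. A Motivational Example of Nearly Jammed Agents

Suppose that $|o_1-o_2|-2r$ is a nonnegative integer less than $N$, and that no other obstacle is in the way. A straight chain of touching agents then fits exactly between $o_1$ and $o_2$. Equal weights on its contacts have zero resultant, so $U=\infty$.

If the gap is large but not an integer, a chain fits after a slight bend. Equal weights now leave a small resultant at the bend. One can try to cancel it with a second, lightly loaded chain, whose own bend leaves a smaller resultant, and so on.

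There are three difficulties. Every chain must have integer length, the agents must not overlap, and the many light chains cannot all rest on obstacles. They must rest on heavier chains, which they displace. The proof below treats these displacements simultaneously through one convex program.

## IV. Layout Description and Main Results

### A. Layout Description

Fix points $z_1,\dots,z_{N_o}\in\mathbb R^2$, and place the obstacles at $o_j=Lz_j$ with $L\ge1$. We write $U(N,L)$ for the corresponding value of $U$.

**Assumption 1.** We have $r>1$ and $N_o\ge3$, and no three of the points $z_j$ are collinear.

Let $\sigma$ be the least length of a tree in the plane that joins some three of the $z_j$, and let

$$\tau=\min_{i,j,k\text{ distinct}}\big(|z_i-z_j|+|z_i-z_k|\big).$$

The Steiner ratio for three points [11] gives

$$\sigma\le\tau\le\tfrac{2}{\sqrt3}\,\sigma. \tag{4}$$

If a triple attaining $\sigma$ has an angle of at least $120^\circ$, its shortest tree consists of two sides, and $\sigma=\tau$. This covers, for example, every three-obstacle arrangement with such an angle.

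All constants below may depend on $r$ and on the points $z_j$.

### B. Main Results

**Theorem 1.** *Under Assumption 1, for every $\varepsilon>0$ there are $c,L_0>0$ such that*

$$U(N,L)\ge\exp(cL)\qquad\text{for all }L\ge L_0\text{ and }N\ge(\tau+\varepsilon)L.$$

No arithmetic condition is imposed on the layout. The next two theorems show how close this bound is to the truth. They are proved in Appendices II and III.

**Theorem 2.** *Under Assumption 1, suppose that $N-1+3r<\sigma L$ and*

$$\delta(L):=\min_{i\ne j}\operatorname{dist}\big(|o_i-o_j|-2r,\ \mathbb Z\big)>0.$$

*Then $U(N,L)\le CN^2/\delta(L)$.*

**Theorem 3.** *Under Assumption 1, there is a constant $C$ such that, for each $N$, the bound $U(N,L)\le\exp(CN)$ holds for all $L\ge1$ outside a set of Lebesgue measure at most $\exp(-N)$.*

**Corollary 1.** *Under Assumption 1, there is a set $E\subset[1,\infty)$ of finite measure with the following property. Fix $\nu>0$ and let $N=\lfloor\nu L\rfloor$. For all sufficiently large $L\notin E$,*

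$$U(N,L)\le CN^4\quad\text{if }\nu<\sigma,$$

$$\exp(cN)\le U(N,L)\le\exp(CN)\quad\text{if }\nu>\tau,$$

*where $c,C$ may depend on $\nu$. The lower bound also holds for large $L\in E$.*

*Proof.* The set $\{L\ge1:\delta(L)<L^{-2}\}$ has finite measure. Let $E$ be its union with the exceptional sets of Theorem 3, and apply the three theorems. ∎

**Remark 1.** The lower bound is obtained at time zero from a single initial state. It therefore also applies to time-varying and dynamic controllers, provided that $u(t)$ is continuous at $t=0$ and $u(0)$ does not depend on the disturbance. It concerns invariance of the whole closed set $\mathcal D_s$, as in [3]. It makes no claim about designs that assume an initial margin or are discontinuous at the boundary.

## V. Proof of the Main Result

We first draw a reference figure with real edge lengths. We then replace its edges by cables whose lengths fit whole numbers of agents, in such a way that every feasible placement stays near the figure. Pulling on the last node produces tensions that grow geometrically toward the first. Finally, each taut cable is replaced by a chain of agents.

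The parameters are chosen in the order $\alpha,\eta,H,L$. In Sections V-B to V-E, the constants $c,C$ may depend on $\alpha$ and $\eta$, but not on $H$ or $L$. We take $H$ sufficiently large, and then $L$ sufficiently large in terms of $H$.

### A. Cable Networks

A *network* is a graph whose vertices are obstacle centers, which are fixed, and movable *nodes*. Each edge $e$ has a length $\lambda_e$. This is a positive integer if both ends are nodes, and $r$ plus a positive integer if one end is an obstacle. Some nodes are also confined to horizontal strips.

A *placement* gives positions to the nodes so that the strip constraints hold and $|X-Y|\le\lambda_e$ for each edge $e=XY$. It is *strict* if all these inequalities are strict. Placements form a convex set. Every network we build will have a strict placement, so every placement is a limit of strict ones.

We use two operations.

*Tightening* an edge $XY$ lowers its length by the largest integer for which a strict placement survives. All edges that we tighten remain long. If $\lambda$ is the new length, then

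$$|X-Y|\ge\lambda-1\quad\text{in every placement}. \tag{5}$$

Otherwise some strict placement would violate (5), and the length could be lowered again. Property (5) persists when further constraints are added.

*Subdividing* an edge inserts a node and splits the length into two admissible lengths. A strict placement extends by linear interpolation. An edge that has been subdivided is called a *cable*.

**Lemma 2.** *Let a cable of total length $\lambda$ run from $X$ to $Y$, and let the unit vector $\mathbf n$ satisfy $\mathbf n\cdot(Y-X)\ge\lambda-2$. Then every portion of length $s$, running from $Z$ to $Z'$, satisfies*

$$s-2\le\mathbf n\cdot(Z'-Z)\le s,\qquad |Z'-Z-s\mathbf n|\le2\sqrt s.$$

*Proof.* The rest of the cable advances by at most $\lambda-s$ in direction $\mathbf n$, which gives the first claim. Hence $|Z'-Z-s\mathbf n|^2\le2s^2-2s(s-2)=4s$. ∎

### B. The Reference Figure

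Relabel so that $\tau=|z_1-z_2|+|z_1-z_3|$. Then $z_2z_3$ is a longest side of its triangle, so the angle $\theta$ at $z_1$ lies in $[60^\circ,180^\circ)$. Put $o_1$ at the origin, with the bisector of this angle pointing upward and $o_2$ on the left. Since $r>1$, we can fix

$$2\arcsin\frac1{2r}<\alpha<60^\circ. \tag{6}$$

Reference positions carry a bar. Let $\ell=\eta L$ and

$$\bar A=\ell\big(-\sin\tfrac\alpha2,\ \cos\tfrac\alpha2\big),\qquad \bar A'=\ell\big(\sin\tfrac\alpha2,\ \cos\tfrac\alpha2\big).$$

The *frame* consists of the triangle $o_1\bar A\bar A'$ and the two legs $\bar Ao_2$ and $\bar A'o_3$. As $\eta\to0$, the three angles at $\bar A$, and those at $\bar A'$, tend to

$$90^\circ+\tfrac\theta2,\qquad 180^\circ-\tfrac{\theta-\alpha}2,\qquad 90^\circ-\tfrac\alpha2.$$

Fix $\eta\le\varepsilon/8$ so small that these angles lie in $(60^\circ,180^\circ)$. By Assumption 1 we can also arrange that each frame edge is at distance at least $cL$ from every obstacle that is not one of its ends.

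Call $\bar A\bar A'$ the *upper wall*. The *lower wall* $\bar B\bar B'$ is the horizontal chord of the triangle at distance $H$ below it. Let $\bar Q_1$ be the point of the left side at vertical distance $H/100$ below the upper wall, and put

$$n=\big\lfloor \ell\sin(\alpha/2)/H\big\rfloor.$$

For $k=1,\dots,n$, *stage $k$* is drawn as follows (Fig. 1).

1. Join $\bar Q_k$ to $\bar Y_k=\bar Q_k+H\mathbf e_1$.
2. From $\bar Y_k$, draw two segments to the right with slopes $\pm2$. They end at $\bar V_k$ on the nearer wall and at $\bar W_k$ on the farther wall.
3. Mark $\bar Q_{k+1}$ on $\bar Y_k\bar W_k$, at vertical distance $H/100$ from the farther wall.

```
 to o2                                          to o3
   \        V1              W2      V3           /
    A-------+---------------+-------+--- ... ---A'
     \     /               /       /           /
      Q1--Y1              Q3------Y3          /
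       \    \            /          \        /
        \    Q2--------Y2           ...     /
         \     \         \                 /
          B-----+---------+------- ... ---B'
           \    W1        V2             /
               (the sides meet at o1)
```
*Fig. 1. The first stages of the reference figure, not to scale.*

Each stage advances by less than $3H/2$, so the stages occupy about three quarters of the width of the triangle at most. Each wall receives one node per stage, in order from left to right. Stages $k$ and $k+2$ are translates of each other.

Regard all marked points as vertices. The figure has two properties.

- **(G1)** Every edge has length at least $cH$. It is at distance at least $cH$ from every edge with which it shares no vertex, and from every obstacle that is not one of its ends.
- **(G2)** Any two edges at a node make an angle of at least $60^\circ+c$. The two edges at $o_1$ make the angle $\alpha$.

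Property (G1) holds because the stages form a fixed periodic pattern without crossings, scaled by $H$. For (G2), the angles at $\bar A,\bar A'$ were treated above. The smallest angle at $\bar B,\bar B',\bar Q_1$ is $90^\circ-\alpha/2$. At every other node it is at least $\arctan2>63^\circ$.

### C. Choice of the Lengths

Set $h=H^{2/3}$. The *error* of a node is its largest distance from its reference position over all placements. We build a network on the graph of the figure in which all errors are at most $16h$.

*Step 1: the frame.* Give each of the five frame edges the least admissible length strictly greater than its reference length. The reference placement is then strict.

For any placement and any frame edge $e=XY$, let

$$\xi_e=\frac{\bar X-\bar Y}{|\bar X-\bar Y|}\cdot\big((X-\bar X)-(Y-\bar Y)\big).$$

Then $\xi_e\le|X-Y|-|\bar X-\bar Y|\le1$. All angles at $\bar A$ and $\bar A'$ are less than $180^\circ$. Hence there are positive tensions $\bar f_e$, independent of $L$ and equal to $1$ on $AA'$, that balance at both nodes. Thus $\sum_e\bar f_e\xi_e=0$, which forces $|\xi_e|\le C$.

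The two edges from $\bar A$ to obstacles are not parallel, so $A$ has error at most $C$. The same holds for $A'$. Now tighten $o_1A$, $o_1A'$ and $AA'$ in turn.

*Step 2: the walls.* Insert $Q_1,B,B'$ by subdividing the sides at their reference distances from $A$ or $A'$, rounded down. By (5) and Lemma 2, their errors are at most $C\sqrt H$. Join $B$ to $B'$ by a sufficiently long edge, and tighten it.

The ends of either wall are at least $cL$ apart and differ in height by at most $C\sqrt H$. By (5), Lemma 2 therefore applies with $\mathbf n=\mathbf e_1$ when $L$ is large. We obtain the following property.

- **(W)** A portion of a wall of length $s$ has horizontal extent in $[s-2,s]$ and vertical extent at most $2\sqrt s$.

Insert all the nodes $V_k,W_k$ by subdividing the walls at their reference distances from the left ends, rounded down. Confine each of them to the horizontal strip of half-width $h$ about its reference wall. A strict placement survives, because the ends of each wall always lie strictly inside that strip. By (W), these nodes have error at most $h+C\sqrt H\le2h$.

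*Step 3: the stages.* Suppose that $Q_k$ has error at most $3h$, as is true for $k=1$. Add the node $Y_k$ and join it to $Q_k,V_k,W_k$. Give each new edge the least integer length exceeding its reference length plus $3h$. Setting $Y_k=\bar Y_k$ extends any strict placement.

For $X\in\{Q_k,V_k,W_k\}$, let $\mathbf n_X$ be the unit vector from $\bar Y_k$ to $\bar X$. In every placement,

$$|\bar X-\bar Y_k|-\mathbf n_X\cdot(Y_k-\bar Y_k)\le|\bar X-Y_k|\le|\bar X-\bar Y_k|+7h.$$

The three vectors $\mathbf n_X$ are $(-1,0)$ and $(1,\pm2)/\sqrt5$. Writing $Y_k-\bar Y_k=(a,b)$, we get $a\le7h$ and $2|b|-a\le7\sqrt5\,h$. Hence $Y_k$ has error at most $16h$.

Tighten $Y_kW_k$, and insert $Q_{k+1}$ at length $s=\lfloor|\bar Q_{k+1}-\bar W_k|\rfloor$ from $W_k$. The unit vector from $W_k$ to $Y_k$ differs from its reference value by at most $36h/|\bar Y_k-\bar W_k|$. Also $s\le|\bar Y_k-\bar W_k|/99$. By Lemma 2, the error of $Q_{k+1}$ is at most

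$$2h+2\sqrt s+1+\tfrac{36}{99}h\le3h.$$

This completes the induction. In particular, the errors do not accumulate with $k$.

By (G1), every edge direction in every placement is now within $CH^{-1/3}$ of its reference direction.

### D. Geometric Growth of the Tensions

The set of placements is compact and convex. Choose a placement that maximizes $\mathbf e_1\cdot Q_{n+1}$. Since a strict placement exists, the Karush–Kuhn–Tucker conditions hold. They give tensions $f_e\ge0$, vanishing on edges that are not taut, such that at each node $Z$

$$\sum_{e=ZX}f_e\frac{X-Z}{|X-Z|}+\mathbf 1_{\{Z=Q_{n+1}\}}\mathbf e_1=\mu_Z\mathbf e_2. \tag{7}$$

Here $\mu_Z\ge0$ if $Z$ is on the upper boundary of its strip, and $\mu_Z\le0$ if it is on the lower boundary. Otherwise, or if $Z$ has no strip constraint, $\mu_Z=0$.

Let $F_k$ be the tension in $Q_kY_k$, and set $F_{n+1}=1$. The directions at $Y_k$ are close to $(-1,0)$ and $(1,\pm2)/\sqrt5$. By (7), all three tensions there lie between $cF_k$ and $CF_k$.

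At $Q_{k+1}$, the two pieces of the tightened cable are opposite up to an angle $C/\sqrt H$, by Lemma 2. The third force has size $F_{k+1}$ and makes an angle close to $\arctan2$ with them. Projecting (7) onto the normal of $Q_{k+1}W_k$ gives

$$F_{k+1}\le\frac{C}{\sqrt H}F_k\le\frac12F_k,\qquad\text{and hence}\qquad F_1\ge2^n. \tag{8}$$

The tensions of the two pieces differ by at most $F_{k+1}$. Therefore the force $\varphi_k$ that stage $k$ exerts on a given wall satisfies

$$cF_k\le|\varphi_k\cdot\mathbf e_2|\le|\varphi_k|\le CF_k\le C2^{-k}F_1. \tag{9}$$

### E. Inactivity of the Strip Constraints

Fix a wall, with vertices $Z_0,\dots,Z_{n+1}$ from left to right. Let $y_j$ be the height of $Z_j$ above the reference wall. Let $m_j$ be the slope of $Z_jZ_{j+1}$, and let $T_j\ge0$ be the horizontal component of its tension. For $1\le j\le n$, equation (7) reads

$$T_j-T_{j-1}=-\varphi_j\cdot\mathbf e_1,\qquad T_jm_j-T_{j-1}m_{j-1}=\mu_{Z_j}-\varphi_j\cdot\mathbf e_2. \tag{10}$$

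By (W) and Step 2, we have $|m_j|\le C/\sqrt H$ and

$$|y_0|,\ |y_1|,\ |y_{n+1}|\le C\sqrt H<h.$$

Thus $\mu_{Z_1}=0$. The second equation in (10), together with (9), gives $\max\{T_0,T_1\}\ge c\sqrt H F_1$. The first equation shows that all the $T_j$ are within $CF_1$ of one another. Consequently,

$$T_j\ge c\sqrt H\,F_1\qquad(0\le j\le n). \tag{11}$$

Suppose that $y_J=h$ for some $J\le n$. Then $m_J\le0$. Let $i<J$ be the largest index with $y_i\le0$, or let $i=0$ if there is none. For $i<j\le J$ we have $y_j>0$, so $\mu_{Z_j}\ge0$ and

$$T_{j-1}m_{j-1}\le T_jm_j+|\varphi_j|.$$

Summing backward from $J$ and using (9) and (11), we obtain $m_j\le C2^{-j}/\sqrt H$ for $i\le j<J$. Each of these edges has horizontal extent at most $3H$. Hence

$$H^{2/3}=y_J\le y_i+C\sqrt H\sum_{j\ge0}2^{-j}\le C\sqrt H,$$

which is false for large $H$. The case $y_J=-h$ is symmetric. Thus every $\mu_Z$ in (7) is zero.

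### F. From Cables to Agents

Every edge with $f_e>0$ is taut. Place agents along it at unit spacing, starting from a node and ending at the other node or at distance $r$ from the obstacle. Edges that share a node share the agent there.

We check that this configuration is collision-free. By (G1) and the error bound $16h$, edges without a common vertex are at least $1$ apart. For the same reason, no agent is closer than $r$ to an obstacle.

Next consider agents on two different edges at a common node, at distances $a,b\ge1$ from it. By (G2) the angle exceeds $60^\circ$, so their squared distance is at least $a^2+b^2-ab\ge1$. For the two edges at $o_1$, the distances satisfy $a,b\ge r$, and the angle $\alpha'$ exceeds $2\arcsin(1/(2r))$ by (6). The squared distance is then at least $4ab\sin^2(\alpha'/2)\ge1$.

An edge carries at most $\lambda_e+1$ agents. Up to terms independent of $L$, the legs carry at most $\tau L+2\ell$ agents, the sides $2\ell$, and the walls $2\ell$. The stages carry at most $3Hn\le3\ell/2$. For large $L$, the total is at most

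$$\tau L+8\ell\le(\tau+\varepsilon)L\le N.$$

Place the remaining agents far away and far apart. This gives a point $p\in\mathcal D_s$.

Give every contact along the edge $e$ the weight $f_e$. The contributions to the resultant cancel at agents interior to an edge. By (7), they also cancel at every node except $Q_{n+1}$, where they sum to $\mathbf e_1$. Thus $\|\rho(f)\|_1=1$. Lemma 1 and (8) give

$$U(N,L)\ge\Lambda(p)\ge F_1\ge2^{\lfloor\eta L\sin(\alpha/2)/H\rfloor}.$$

Since $\alpha,\eta,H$ do not depend on $L$, Theorem 1 follows. ∎

**Remark 2.** This proof uses $r>1$ only in (6). The angle $\alpha$ must be large enough for two agents to touch $o_1$ without overlapping, and small enough for the base angles of the triangle to exceed $60^\circ$.

## VI. An Application to the Obstacle-Spacing Condition

To leading order, (1) asks for a spacing of $\gamma Nd_a$ with $\gamma=2$. We can now bound how far $\gamma$ may be lowered. Let $\underline d=\min_{i\ne j}|z_i-z_j|$, so that the spacing is $\underline dL$.

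**Corollary 2.** *Under Assumption 1, fix $\gamma>0$ and let $N=\lfloor\underline dL/\gamma\rfloor$.*

1. *If $\gamma>1/\sqrt3$, then $U(N,L)\le CN^4$ for all large $L\notin E$.*
2. *If $\gamma<\underline d/\tau$, then $U(N,L)\ge\exp(cN)$ for all large $L$. In particular, this holds for every $\gamma<1/2$ whenever some obstacle has two neighbors at the minimum spacing.*

*Proof.* Since $\tau\ge2\underline d$, inequality (4) gives $\sigma\ge\sqrt3\,\underline d$. Apply Corollary 1 with $\nu=\underline d/\gamma$. In the last case, $\tau=2\underline d$. ∎

The controller in the first statement is centralized and depends on the layout. We do not claim that a half-spring controller achieves it. The second statement shows that linear growth of the spacing in (1) is necessary for subexponential speed for every arrangement satisfying Assumption 1.

## VII. Conclusion

Under Assumption 1, robust invariance of the closed collision-free set by locally Lipschitz feedback requires exponential speed once the team is longer, by a fixed factor, than the shortest path through three obstacles. For typical magnifications the exponential order is exact, and teams shorter by a fixed factor than the shortest three-obstacle Steiner tree need only polynomial speed. In this sense, the factor $2$ in (1) can be lowered to any number above $1/\sqrt3$, but not in general below $1/2$.

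Two cases remain unresolved: the range $\sigma<\nu<\tau$ when the two lengths differ, and obstacles with $d_o\le d_a$.

## Appendix I. Proof of Lemma 1

If $p$ has no contacts, both sides of (3) vanish. Otherwise, let $f$ range over stresses of total weight one. The minimax theorem gives

$$\max_{\|v\|_\infty\le1}\ \min_f\rho(f)\cdot v=\min_f\|\rho(f)\|_1.$$

Both sides of (3) equal the reciprocal of this number.

Let $\kappa$ be safe, and let $e$ be a contact of $p$. Choose a constant disturbance with $\nabla g_e(p)\cdot w\le-1$. The derivative of $g_e$ at time zero must be nonnegative, so $\nabla g_e(p)\cdot\kappa(p)\ge1$. This holds for every contact, and (3) gives $U\ge\Lambda$.

Conversely, suppose that $\Lambda<\infty$, and choose a minimizer $v_p$ in (3) for each $p\in\mathcal D_s$. On some neighborhood of $p$, we have $\nabla g_e\cdot3v_p>2$ for all contacts $e$ of $p$, and all other constraints are strict. Combine the vectors $3v_p$ by a smooth partition of unity subordinate to these neighborhoods.

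The resulting feedback $\kappa$ has speed at most $3\Lambda$. At every contact it satisfies $\nabla g_e\cdot\kappa>2\ge|\nabla g_e\cdot w|$. Thus, from any point of $\mathcal D_s$, every active constraint increases for a short time, and no solution can leave. ∎

## Appendix II. Proof of Theorem 2

A *cluster* is a connected component of the graph of contacts between agents. By Lemma 1, it suffices to find, for each cluster, a velocity that is feasible in (3) and has norm at most $CN^2/\delta(L)$.

If a cluster touched three obstacles, a spanning tree together with three radii would join their centers with length at most $N-1+3r<\sigma L$. This is impossible.

If a cluster touches at most one obstacle, take $v_i=p_i-x_0$. Here $x_0$ is the center of that obstacle, or the position of one member if there is none. Each contact opens at rate $1$ or $r$, and $|v_i|\le N+r$.

Suppose that it touches two obstacles, placed at $(0,0)$ and $(D,0)$. Then $D\le N+2r$. Put $M=D/\delta(L)$ and define

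$$\psi(x)=-\min\{D,\ M\operatorname{dist}(x-r,\mathbb Z)\},\qquad v(x,y)=\big(x+\psi(x),\ (1+M)y\big).$$

The function $\psi$ is $1$-periodic and $M$-Lipschitz, with values in $[-D,0]$. It satisfies $\psi(r)=0$ and $\psi(D-r)=-D$. Set $v_i=v(p_i)$.

Every unit vector $(a,b)$ satisfies $|a|(1-|a|)\le b^2$. We use this for each of the three kinds of contact.

1. For agents at $(x,y)$ and $(x+a,y+b)$ with $a\ge0$, the rate is
$$1+a\big(\psi(x+a)-\psi(x+1)\big)+Mb^2\ge1.$$
2. For an agent at $(ra,rb)$, the rate is $r+a\psi(ra)+Mrb^2$. The middle term is nonnegative if $a\le0$, and at least $-Mra(1-a)$ otherwise. The rate is therefore at least $r$.
3. For an agent at $(D+ra,rb)$, the rate is $r+a\big(D+\psi(D+ra)\big)+Mrb^2$. The middle term is nonnegative if $a\ge0$, and at least $-Mr|a|(1-|a|)$ otherwise. The rate is again at least $r$.

Finally, $|v_i|\le(1+M)(N+r)+D\le CN^2/\delta(L)$. ∎

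## Appendix III. Proof of Theorem 3

The argument is a quantitative Sard estimate in the spirit of Yomdin [12]. We use three published bounds, each with an absolute constant $C$.

- The zero set of a real polynomial of degree at most $12$ in $d$ variables has at most $C^d$ connected components [13].
- If such a component lies in a ball of radius $R$, any two of its points are joined within it by a curve of length at most $RC^d$ [14].
- There are at most $C^N$ unlabeled planar graphs with at most $N$ vertices [15].

Suppose that $\Lambda>K$ at magnification $L$, where $K>N+r$. Both $\sum_ef_e$ and $\|\rho(f)\|_1$ are additive over clusters. Hence some single cluster carries a stress with $\sum_ef_e=1$ and $\|\rho(f)\|_1\le1/K$.

This cluster touches at least two obstacles, since otherwise the dilation in Appendix II would give $1\le\rho\cdot v\le(N+r)/K$. Consequently $L\le CN$. Letting $p$ denote the positions in the cluster, we have $|p|^2+L^2\le R^2$ with $R=CN^{3/2}$. We now require also $K\ge2R$.

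The contact graph of nonoverlapping disks is planar, and there are at most $2^{N_oN}$ choices of contacts with obstacles. Up to relabeling, there are thus at most $C^N$ contact patterns, each with at most $CN$ contacts.

Fix a pattern. Let $\lambda_e\in\{1,r\}$ be its contact distances, and write $f_e=\phi_e^2$. Then

$$\rho=\sum_e\frac{\phi_e^2}{2\lambda_e}\nabla_p(g_e^2)$$

is a polynomial of degree at most three in $(L,p,\phi)$. With two slack variables $b_1,b_2$, consider the equations

$$g_e^2=\lambda_e^2\ \text{ for all }e,\qquad\sum_e\phi_e^2=1,\qquad|\rho|^2+b_1^2=K^{-2},\qquad|p|^2+L^2+b_2^2=R^2.$$

Summing squares expresses their solution set as the zero set of one polynomial of degree at most $12$ in at most $CN$ variables. This set lies in a ball of radius $R+2$. It therefore has at most $C^N$ components, each of geodesic diameter at most $C^N$.

Put $\omega=\sum_ef_e\,\partial g_e/\partial L$. Each $g_e$ is homogeneous of degree one in $(p,L)$, so

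$$1\le\sum_ef_e\lambda_e=\rho\cdot p+\omega L.$$

Since $|\rho\cdot p|\le R/K\le1/2$, we get $|\omega|\ge1/(2R)$.

Along a curve in the solution set, parametrized by arc length, every $g_e$ is constant. Hence $\rho\cdot p'+\omega L'=0$ almost everywhere, and $|L'|\le2R/K$. Each component therefore projects to an interval of values of $L$ of length at most $C^N/K$.

Summing over components and patterns shows that $\{L\ge1:\Lambda>K\}$ lies in a set of measure at most $C^N/K$. Take $K=\exp(C'N)$ with $C'$ large, and apply Lemma 1. ∎
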